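# How Many Times Must We Recalibrate? The Round Complexity of Calibrated Multiaccuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopalan, Hu, Kim, Reingold and Wieder obtain calibrated multiaccuracy, and with it Loss Outcome Indistinguishability for generalized linear models (GLMs), by alternating a multiaccuracy step with a recalibration step. Each step can undo the other, and their bound on the number of alternations for error $\alpha$ is $O(\alpha^{-2})$. We ask how many recalibrations are needed if the multiaccuracy step is free.

The answer is $\widetilde\Theta(\alpha^{-1/3})$. Our algorithm works for every distribution and finite hypothesis class, and reads one reliability diagram per round. The matching lower bound allows polynomially many arbitrary statistical queries per round. It holds even for plain omniprediction, and even when the labels follow a GLM exactly. If each round may instead spend a query on every hypothesis within every level set, we show that $O(\log^6(1/\alpha))$ rounds suffice.

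## 1 Introduction

Two basic demands on a predictor $P$ of a binary label $y$ are calibration and multiaccuracy. Calibration asks that $\mathbf E[y\mid P]\approx P$. Multiaccuracy [HKRR18, KGZ19] asks that $\mathbf E[c(x)(y-P)]\approx 0$ for each $c$ in a class $\mathcal C$. Gopalan, Hu, Kim, Reingold and Wieder [GHK+23] named their conjunction *calibrated multiaccuracy*. They proved that it implies Loss Outcome Indistinguishability (loss OI) for GLM losses. In particular, it gives an omnipredictor [GKR+22]: one predictor that competes with $\mathcal C$ under all these losses.

Taken separately, the two demands require almost no interaction with the labels. Suppose that the distribution of $x$ is known. A predictor is calibrated by reading its reliability diagram once. Multiaccuracy depends only on the correlations $\mathbf E[c(x)y]$, which can be measured once in advance. The same correlations suffice to minimize any one GLM loss.

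The conjunction behaves differently. Recalibration disturbs the correlations. Restoring the correlations changes the level sets, so a new diagram is needed. Algorithm 2 of [GHK+23] repeats the two steps, and a squared-loss potential bounds the number of repetitions by $O(\alpha^{-2})$. That work counts calls to a weak learner, and finds that calibration adds little to the count. We consider the other half of the loop.

> *If multiaccuracy is free, how many times must we go back to the labels to recalibrate?*

The question matters whenever labels are held by another party that releases only aggregates, since each repetition is then a round of communication.

### 1.1 Our Contributions

We give the learner the marginal distribution of $x$ and all the correlations $\mathbf E[c(x)y]$. Any further information about the labels must come from statistical queries, asked in rounds. A reliability diagram takes one round.

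**Fewer recalibrations.** We achieve calibrated multiaccuracy with $\widetilde O(\alpha^{-1/3})$ reliability diagrams (Theorem 6.2). No assumption is made on the labels. To our knowledge, the best previous bound was $O(\alpha^{-2})$, even for GLM omniprediction [GHK+23, HTY25].

**A matching lower bound.** With polynomially many queries of inverse polynomial tolerance, $\Omega(\alpha^{-1/3}/\log(1/\alpha))$ rounds are necessary for GLM omniprediction (Theorem 7.1). Hence calibrated multiaccuracy, GLM loss OI and GLM omniprediction all have round complexity $\widetilde\Theta(\alpha^{-1/3})$.

**Polylogarithmically many rounds for small classes.** With $|\mathcal C|\cdot\mathrm{poly}(1/\alpha)$ queries per round, $O(\log^6(1/\alpha))$ rounds suffice (Theorem 6.3). This covers linear models over $d$ features with $\mathrm{poly}(d/\alpha)$ queries. The class in our lower bound has size $2^{O(\alpha^{-1/3})}$, so the two results are compatible.

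**Perspective.** These results concern interaction. Our query counts and inverse tolerances are large polynomials, and we claim no improvement in sample complexity or running time. The lower bound applies to learners that see aggregates, as the alternating algorithm does. It does not apply to learners that hold raw labeled examples.

**Structure of this paper:** Section 2 explains the ideas and discusses earlier work, and Section 3 gives the definitions. Section 4 reduces calibration to a one-sided condition. Section 5 analyzes one phase of the algorithm, and Section 6 derives both upper bounds. Section 7 proves the lower bound. Appendix A treats deterministic predictors and weak learners.

## 2 Technical Overview

### 2.1 Recalibrating less often

**Theorem 1 (Informal).** *Given the correlations with $\mathcal C$, a calibrated multiaccurate predictor can be computed from $\widetilde O(\alpha^{-1/3})$ reliability diagrams.*

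**Underconfidence is enough.** Call $P$ underconfident if it has the correct mean and $\mathbf E[(y-P)\mathbf 1\{P>\theta\}]\ge0$ for every threshold $\theta$. We show that such a predictor can be calibrated by adding mean-zero noise. Noise does not affect multiaccuracy. We can therefore replace the equalities of calibration by inequalities, which may have slack.

**Slack persists.** We maintain a calibrated predictor $N$. A phase moves it a fraction $\beta$ of the way towards a multiaccurate proposal $p$. This shrinks the multiaccuracy error geometrically, so polylogarithmically many phases suffice. The task within a phase is to make $N+\beta(p-N)$ underconfident.

For any weighting of the thresholds, a convex program gives a proposal that is underconfident on weighted average. If its diagram shows a deficit at some thresholds, it must show a surplus at others. We require later proposals to agree with this diagram. Jensen's inequality then turns the surplus into slack for *every* later round.

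**Random step sizes smooth the slack.** We draw $\beta$ from a truncated exponential distribution, independently for each example. The thresholds then split into $\widetilde O(k)$ blocks, within which the slack varies by a constant factor plus an additive $\widetilde O(k^{-2})$. Controlling one threshold per block costs $\widetilde O(k)$ rounds. Multiplicative weights handles the additive term in $\widetilde O(k^{-2}/\alpha)$ rounds. Because slack persists, the two costs add, and $k=\alpha^{-1/3}$ balances them.

If $N$ is constant, there are only polylogarithmically many blocks and the additive term is negligible. Running a phase separately inside each level set of $N$ gives the polylogarithmic bound.

### 2.2 Why the cube root is necessary

**Theorem 2 (Informal).** *GLM omniprediction requires $\widetilde\Omega(\alpha^{-1/3})$ rounds, even if the labels follow a GLM.*

We divide $[0,1]$ into about $2d$ intervals. A secret $d$-bit string decides on which intervals the transfer function is steep and on which it is flat. Each bit is masked by a parity that depends on the earlier bits, so a round reveals only logarithmically many of them. All strings give the same correlations with $\mathcal C$.

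An omnipredictor must nevertheless find the last parity. Missing it costs $\Omega(d^{-3})$, because it causes an error of order $1/d$ under a quadratic loss on a set of mass of order $1/d$.

### 2.3 Related Work and Discussion

The closest work is [GHK+23], which supplies the notions and the alternating algorithm. Hu, Tian and Yang [HTY25] obtain GLM omnipredictors from $O(\alpha^{-2})$ Isotron iterations. They also observe that a one-sided form of loss OI suffices for omniprediction. Threshold tests underlie the proper calibration of [OKK25]. Bateni et al. [BHH+26] show that one single-index model can be an omnipredictor. Our lower bound limits how quickly such a model can be found from aggregates.

Lu, Noarov and Roth [LNR26] determine the sample complexity of calibrated multiaccuracy. They use mean-preserving rounding to retain multiaccuracy, and an adaptive grid of $k$ points with error $O(k^{-2})$. Both ideas have counterparts here. Their lower bounds, like ours, perturb an increasing baseline. Casacuberta et al. [CGK+26] query a conditional multiaccuracy oracle on weighted averages of its earlier responses, and randomize over the iterates. Our outer loop is of a similar kind, but our round bounds rely on choosing carefully among the multiaccurate predictors.

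Counting only the adaptivity of label-dependent statistical queries follows Daniely and Feldman [DF19]. Our lower bound combines the Parseval argument of [BFJ+94] with the familiar device of revealing a hidden path piece by piece. A two-round example of that device is the masked parity problem of [KLN+11]. Lemma 4.1 is a relative of Strassen's theorem [Str65], and its proof resembles forecast hedging [FH21]. Charging bad rounds to a second potential recalls width reduction [CKM+11].

We leave open the correct powers of the logarithms, and the case of more than two labels.

## 3 Preliminaries

Let $(x,y)\sim\mathcal D$ take values in $\mathcal X\times\{0,1\}$, where $\mathcal X$ is finite, and let $p^*(x)=\mathbf E[y\mid x]$. The class $\mathcal C$ is a finite set of functions $\mathcal X\to[-1,1]$ that contains $1$ and is closed under negation. We take $\alpha$ below a small absolute constant. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

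**Predictors:** A *signal* is a randomized function of $x$ whose randomness is independent of $(x,y)$. A *predictor* is a signal with values in $[0,1]$. Define
$$\mathsf{ECE}(P)=\mathbf E\big|\mathbf E[y-P\mid P]\big|,\qquad \mathsf{MAE}(P)=\max_{c\in\mathcal C}\big|\mathbf E[c(x)(y-P)]\big|.$$
We write $P\in\mathrm{calMA}(\alpha)$ if both are at most $\alpha$.

**GLM losses:** A *transfer function* is a continuous nondecreasing $\sigma:\mathbb R\to\mathbb R$ with $\sigma([-1,1])\supseteq[0,1]$. Its matching loss is $\ell_\sigma(y,t)=\int_0^t(\sigma(s)-y)\,ds$. The optimal action $k_\sigma(v)\in[-1,1]$ is a solution of $\sigma(t)=v$.

A predictor $P$ is an *$\alpha$-omnipredictor* if, for all such $\sigma$ and all $c\in\mathcal C$,
$$\mathbf E\,\ell_\sigma(y,k_\sigma(P))\le\mathbf E\,\ell_\sigma(y,c(x))+\alpha.$$
For these losses, *$\alpha$-loss OI* says that $|\mathbf E[(y-P)(k_\sigma(P)-c(x))]|\le\alpha$ for all $\sigma$ and $c$. As shown in [GHK+23],
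$$\mathrm{calMA}(\alpha)\ \Longrightarrow\ 2\alpha\text{-loss OI}\ \Longrightarrow\ 2\alpha\text{-omniprediction}.\tag{1}$$
Both implications hold for randomized predictors. The first is the triangle inequality. The second follows from the convexity bound $\ell_\sigma(y,k_\sigma(P))-\ell_\sigma(y,c)\le(P-y)(k_\sigma(P)-c)$.

**Access to the labels:**

**Definition 3.1.** An *$(R,Q,\tau)$-learner* knows $\mathcal C$ and the marginal distribution of $x$. It is given numbers $\mu_c$ with $|\mu_c-\mathbf E[c(x)y]|\le\tau$ for all $c\in\mathcal C$. In each of $R$ rounds it submits at most $Q$ functions $q:\mathcal X\to[-1,1]$, and then receives each $\mathbf E[q(x)y]$ to within $\tau$. It must succeed for every valid choice of answers.

Algorithm 2 of [GHK+23] fits this model. Its weak learner can be simulated from the $\mu_c$, and each recalibration takes one round.

**Grids and diagrams:** In Sections 4–6, $1/\varepsilon$ is an integer larger than a suitable absolute constant, and
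$$\eta=\varepsilon^4,\qquad m=1/\eta,\qquad \Lambda=2\ln(1/\eta)=8\ln(1/\varepsilon).$$
Let $G=\{0,\eta,\dots,1\}$. Let $\Theta$ be the set of the $m$ midpoints between consecutive points of $G$. We write $\mathrm{Rd}(v)$ for the random rounding of $v$ to an adjacent point of $G$ with mean $v$.

Let $Z$ be a signal with at most $(m+1)^2$ values. Query $q(x)=\Pr[Z=z\mid x]$ for each value $z$, with tolerance $\eta/(m+1)^2$. Divide the answer by $\Pr[Z=z]$ and clip it to $[0,1]$. In one round this gives the *reliability diagram* $\hat y(Z)$, which satisfies
$$\mathbf E\big|\hat y(Z)-\mathbf E[y\mid Z]\big|\le\eta.\tag{2}$$

## 4 Calibration from Underconfidence

**Lemma 4.1.** *Let $P$ take values in $G$, and let $\hat y=\hat y(P)\in[0,1]$. Suppose that $\mathbf E[g(P)(\hat y-P)]\ge-\zeta$ for every nondecreasing $g:G\to[-1,1]$. Then there is a $G$-valued randomized function $P'$ of $P$ with*
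$$\mathbf E[P'\mid P]=P,\qquad \mathbf E\big|\mathbf E[\hat y-P'\mid P']\big|\le\zeta+\eta.$$

*Proof.* The transition matrices with $\mathbf E[P'\mid P]=P$ form a nonempty polytope. The quantity to be bounded is the maximum of $\mathbf E[f(P')(P'-\hat y)]$ over $f:G\to[-1,1]$. This expression is bilinear. By the minimax theorem, it suffices to find a good transition for each fixed $f$.

Extend $f$ to $[0,1]$ by linear interpolation, and put $g(v)=\max_{s\le v}f(s)$. Given $P=v$, define a random variable $U$ with mean $v$ as follows.

- If $f(v)=g(v)$, let $U=v$.
- Otherwise, choose $v_0<v$ with $f(v_0)=g(v)$. Choose $v_1>v$ with $f(v_1)=g(v)$ if one exists. If none exists, put $v_1=1$; then $f(1)<g(v)$ by continuity. Let $U\in\{v_0,v_1\}$ have mean $v$.

In every case, either $f(U)=g(v)$, or $U=1\ge\hat y$ and $f(U)<g(v)$. Hence $f(U)(U-\hat y)\le g(P)(U-\hat y)$, and
$$\mathbf E[f(U)(U-\hat y)]\le\mathbf E[g(P)(P-\hat y)]\le\zeta.$$
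Take $P'=\mathrm{Rd}(U)$. Since $\mathbf E[f(P')\mid U]=f(U)$ and $|P'-U|\le\eta$, the left side increases by at most $\eta$. ∎

The transition in the lemma can be found by linear programming.

## 5 One Phase of the Algorithm

The cost of a phase depends on the distribution of the current predictor through the following notion.

**Definition 5.1.** Let $N$ be a $G$-valued predictor. An *$(n,\gamma)$-cover* for $N$ is a partition of $\Theta$ into $n$ blocks. Each block $J$ has a representative $\theta_J\in J$ and a radius $\delta_J>0$ such that
$$\operatorname{diam}J\le\delta_J/\Lambda,\qquad \delta_J\Pr\big[|N-\theta_J|<\delta_J\big]\le\gamma.$$
Given a cover, we put $\Gamma=\Lambda\gamma+\varepsilon$ and $\rho=\Gamma/\varepsilon\ge1$.

A *proposal* is a function $p:\mathcal X\times G\to[0,1]$. Inside expectations, $p$ means $p(x,N)$. We regard $p^*$ as a proposal that ignores its second argument.

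**Proposition 5.2.** *Let $N$ be $G$-valued with $\mathsf{ECE}(N)\le2\eta$, and suppose it has an $(n,\gamma)$-cover with $n,\rho\le1/\varepsilon$. Let $\mathcal K$ be a known closed convex set of proposals that contains $p^*$. From $O((n+\rho)\Lambda^2)$ diagrams, one can compute $\bar p\in\mathcal K$ and a $G$-valued predictor $N'$ such that $\mathsf{ECE}(N')\le2\eta$ and*
$$\big|\mathbf E\big[c(x)\big(N'-(1-b)N-b\bar p\big)\big]\big|\le7\varepsilon\qquad\text{for all }c:\mathcal X\to[-1,1].$$
*Here $b\in[1/(2\Lambda),1/2]$ depends only on $\varepsilon$.*

The rest of this section proves the proposition.

### 5.1 Random step sizes

Let $\beta$ be independent of everything else, with
$$\Pr[\beta>s]=K(s):=(e^{-\Lambda s}-\eta)^+\qquad(s\ge0).$$
Then $\beta\in[0,1/2]$, and $b:=\mathbf E\beta=(1-\eta)/\Lambda-\eta/2\ge1/(2\Lambda)$.

For $\theta\in\Theta$, $\nu\in G$ and $u\in[-1,1]$, define
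$$\kappa_\theta(\nu,u)=\Pr[\nu+\beta u>\theta]-\mathbf 1\{\nu>\theta\},\qquad \varphi_\theta(\nu,u)=\int_0^u\kappa_\theta(\nu,s)\,ds.$$
Put $t=\theta-\nu$, which is nonzero. Then
$$\kappa_\theta(\nu,u)=\begin{cases}\operatorname{sign}(u)\,K(t/u)&\text{if }tu>0,\\0&\text{otherwise.}\end{cases}\tag{3}$$
So $\kappa_\theta$ is continuous and nondecreasing in $u$, vanishes at $u=0$, and is bounded by $1$ in absolute value. It follows that $\varphi_\theta$ is convex and $1$-Lipschitz in $u$, and that $0\le\varphi_\theta\le u\kappa_\theta$.

The objective used to choose proposals is built from
$$\psi_\theta(\nu,v)=\int_0^v\mathbf E\,\kappa_\theta\big(\nu,\mathrm{Rd}(s)-\nu\big)\,ds+\frac{\eta v^2}{2}.$$
The integrand is continuous and nondecreasing. Hence $\psi_\theta$ is continuously differentiable and $\eta$-strongly convex in $v\in[0,1]$.

### 5.2 A single round

Round $r$ uses weights $w_r:\Theta\to[0,\infty)$, specified in Section 5.4. It has two steps.

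1. Let $p_r$ minimize $\sum_\theta w_r(\theta)\,\mathbf E\,\psi_\theta(N,p)$ over the proposals $p\in\mathcal K$ that satisfy
$$\mathbf E\big|\mathbf E[p\mid N]-N\big|\le2\eta,\qquad \mathbf E\big|\mathbf E[p\mid N,P_s]-\hat y_s\big|\le\eta\quad\text{for all }s<r.\tag{4}$$
2. Put $P_r=\mathrm{Rd}(p_r(x,N))$, using fresh randomness. Obtain the diagram $\hat y_r$ of the signal $(N,P_r)$.

The feasible set in step 1 is compact and convex. It contains $p^*$, by (2) and the assumption on $N$.

Let $u_r=P_r-N$ be the proposed displacement and $z_r=\hat y_r-N$ the observed one. By (2), (4) and $\mathsf{ECE}(N)\le2\eta$,
$$\mathbf E|\mathbf E[u_r\mid N]|\le2\eta,\qquad \mathbf E|\mathbf E[z_r\mid N]|\le3\eta.\tag{5}$$
The learner can compute
$$a_r(\theta)=\mathbf E[\kappa_\theta(N,u_r)(z_r-u_r)],\qquad B_r(\theta)=\mathbf E\,\varphi_\theta(N,u_r),\qquad V_r(\theta)=\mathbf E\,\varphi_\theta(N,z_r).$$
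Define the *slack* by $S_1(\theta)=\varepsilon$ and $S_r(\theta)=\varepsilon+\max_{s<r}V_s(\theta)$. It is nondecreasing in $r$ and lies in $[\varepsilon,2]$. The candidate predictor of round $r$ is $X_r=N+\beta u_r$.

**Lemma 5.3.** *For every $r$ and $\theta$:*

1. $\sum_{\theta'} w_r(\theta')a_r(\theta')\ge-3\eta\|w_r\|_1$.
2. $a_r(\theta)\le V_r(\theta)-B_r(\theta)\le S_{r+1}(\theta)-S_r(\theta)+\eta$.
3. $|\mathbf E[y-X_r]|\le3\eta$, *and* $\mathbf E[(y-X_r)\mathbf 1\{X_r>\theta\}]\ge\frac12S_r(\theta)-a_r(\theta)^--\varepsilon$.

*Proof.* First-order optimality of $p_r$ in the direction of $p^*$ gives
$$\sum_\theta w_r(\theta)\,\mathbf E\big[(\kappa_\theta(N,u_r)+\eta p_r)(y-p_r)\big]\ge0.$$
Drop the term $\eta p_r$, then replace $p_r$ by $P_r$, and then replace $y$ by $\hat y_r$. Each step changes each expectation by at most $\eta$. This proves Part 1.

For $s<r$ we have $\mathbf E[P_r\mid N,P_s]=\mathbf E[p_r\mid N,P_s]$. Jensen's inequality, (4) and the Lipschitz bound on $\varphi_\theta$ give
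$$B_r(\theta)\ge\mathbf E\,\varphi_\theta\big(N,\mathbf E[p_r\mid N,P_s]-N\big)\ge V_s(\theta)-\eta.$$
Since also $B_r\ge0$, we obtain
$$B_r(\theta)\ge S_r(\theta)-\varepsilon-\eta.\tag{6}$$
Convexity gives $a_r\le V_r-B_r$. Part 2 now follows from (6) and $V_r\le S_{r+1}-\varepsilon$.

For Part 3, the identity $y-X_r=(y-N)-\beta u_r$ and (5) give $\mathbf E|\mathbf E[y-X_r\mid N]|\le3\eta$. This bounds the mean. It also shows that $\mathbf E[(y-X_r)\mathbf 1\{N>\theta\}]\ge-3\eta$.

Let $I=\mathbf 1\{X_r>\theta\}-\mathbf 1\{N>\theta\}$. Its average over $\beta$ is $\kappa_\theta(N,u_r)$, and $Iu_r\ge0$. Since $y-X_r=(y-P_r)+(1-\beta)u_r$ and $\beta\le1/2$,
$$\mathbf E[I(y-X_r)]\ge a_r(\theta)-\eta+\tfrac12\mathbf E[\kappa_\theta(N,u_r)u_r]\ge a_r(\theta)-\eta+\tfrac12B_r(\theta).$$
Add the two bounds and apply (6). ∎

### 5.3 Comparing thresholds within a block

The next lemma is where the exponential law of $\beta$ is used.

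**Lemma 5.4.** *If $\theta$ and $\theta'$ lie in the same block, then*
$$V_r(\theta)\le9V_r(\theta')+6\Gamma,\qquad |a_r(\theta)|\le9\big(2V_r(\theta')-a_r(\theta')+\Gamma\big).$$

*Proof.* We omit the index $r$. Let $J$ be the block and $\delta=\delta_J$. Let $\mathcal N$ be the event $|N-\theta_J|<\delta$. Put $t=\theta-N$ and $t'=\theta'-N$.

*Outside $\mathcal N$.* Here $t$ and $t'$ have the same sign, and $|t|\ge\delta/2$. If $\kappa_\theta(N,d)\ne0$, then $0<t/d<1/2$ by (3). So $|d|\ge\delta$, and $|t/d-t'/d|\le1/\Lambda$. This gives $|\kappa_\theta(N,d)|\le e^{-\Lambda t/d}\le e\cdot e^{-\Lambda t'/d}$. Therefore, for all $d\in[-1,1]$,
$$|\kappa_\theta(N,d)|\le3|\kappa_{\theta'}(N,d)|+3\eta,\qquad \varphi_\theta(N,d)\le3\varphi_{\theta'}(N,d)+3\eta.\tag{7}$$
The second inequality follows by integrating the first.

*Inside $\mathcal N$.* Here $|t'|\le2\delta$. Let $s=\operatorname{sign}(t')$, which is a function of $N$. If $sd\ge2\Lambda\delta$, then $|\kappa_{\theta'}(N,d)|\ge e^{-1}-\eta\ge1/3$. Integrating gives
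$$(sd)^+\le3\varphi_{\theta'}(N,d)+2\Lambda\delta\qquad\text{for all }d\in[-1,1].$$
Now use $|d|=2(sd)^+-sd$, the bounds (5), and $\delta\Pr[\mathcal N]\le\gamma$. We obtain
$$\mathbf E[|z|\mathbf 1_{\mathcal N}]\le6V(\theta')+4\Lambda\gamma+3\eta,\qquad \mathbf E[|u|\mathbf 1_{\mathcal N}]\le6B(\theta')+4\Lambda\gamma+3\eta.\tag{8}$$

Since $\varphi_\theta(N,z)\le|z|$, the first claim follows from (7) and (8).

For the second, put $\bar a(\theta)=\mathbf E|\kappa_\theta(N,u)(z-u)|$. Since $|z-u|\le1$, the same two bounds give
$$|a(\theta)|\le\bar a(\theta)\le3\bar a(\theta')+6V(\theta')+6B(\theta')+9\Gamma.$$
By convexity and nonnegativity of $\varphi_{\theta'}$, we have $(\kappa_{\theta'}(N,u)(z-u))^+\le\varphi_{\theta'}(N,z)$. Hence $\bar a(\theta')\le2V(\theta')-a(\theta')$. Lemma 5.3 gives $B(\theta')\le V(\theta')-a(\theta')$. Substituting these proves the claim. ∎

Put $T_r(J)=S_r(\theta_J)+\Gamma$. Lemma 5.4 implies $S_r(\theta)\le9S_r(\theta')+6\Gamma$ within a block. Since $\Gamma\le\rho S_r(\theta)$, every $\theta\in J$ satisfies
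$$S_r(\theta)\le9T_r(J),\qquad T_r(J)\le16\rho S_r(\theta).\tag{9}$$

### 5.4 Choosing the weights

Set
$$W=1008\rho,\qquad H=2(W+n)\Lambda,\qquad R=\lceil H\Lambda\rceil.$$
We run $R$ rounds and maintain numbers $\omega_r(\theta)>0$, starting from $\omega_1\equiv1$. Let $Z_r=\sum_\theta\omega_r(\theta)$ and $\pi_r=\omega_r/Z_r$. The weights are
$$w_r(\theta)=\frac{\pi_r(\theta)}{S_r(\theta)}+\sum_J\frac{\mathbf 1\{\theta=\theta_J\}}{T_r(J)}.$$

After the round, compute the relative deficit and the relative growth of the slack:
$$\lambda_r(\theta)=\frac{a_r(\theta)^-}{S_r(\theta)},\qquad \Delta_r(\theta)=\frac{S_{r+1}(\theta)}{S_r(\theta)}-1.$$
Summarize the growth by
$$A_r=\sum_\theta\pi_r(\theta)\Delta_r(\theta),\qquad D_r=\sum_J\left(\frac{T_{r+1}(J)}{T_r(J)}-1\right).$$
Call the round *good* if $A_r\le1$ and $D_r\le1$. The update is
$$\omega_{r+1}(\theta)=\omega_r(\theta)\,\frac{1+\mathbf 1\{r\text{ is good}\}\,\lambda_r(\theta)/W}{1+\Delta_r(\theta)}.$$

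**Lemma 5.5.** *At most $H$ rounds are not good. Moreover, $\sum_{r\text{ good}}\lambda_r(\theta)\le H$ for every $\theta$.*

*Proof.* We have $\|w_r\|_1\le(n+1)/\varepsilon\le2/\varepsilon^2$. Parts 1 and 2 of Lemma 5.3 give
$$\sum_\theta w_r(\theta)a_r(\theta)^-\le\sum_\theta w_r(\theta)a_r(\theta)^++3\eta\|w_r\|_1\le A_r+D_r+8\varepsilon^2.\tag{10}$$

Next, $\prod_r(1+D_r)\le\prod_JT_{R+1}(J)/T_1(J)\le(2/\varepsilon)^n$. Since $\min(D,1)\le2\ln(1+D)$ for $D\ge0$,
$$\sum_r\min(D_r,1)\le n\Lambda.\tag{11}$$

If $D_r\le1$, then $T_{r+1}(J)\le2T_r(J)$ for all $J$. By (9), it follows that $1+\Delta_r(\theta)\le288\rho\le W$ for all $\theta$. So in this case
$$\sum_\theta\frac{\pi_r(\theta)}{1+\Delta_r(\theta)}\le1-\frac{A_r}{W}.\tag{12}$$

We now track $Z_r$ through the three kinds of rounds.

- *$D_r>1$.* Then $Z_{r+1}\le Z_r$. By (11), there are at most $n\Lambda\le H/2$ such rounds.

- *$D_r\le1$ and $A_r>1$.* By (12), $Z_{r+1}\le(1-1/W)Z_r$. Let $R_2$ be the number of such rounds.

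- *The round is good.* Then (10) gives $a_r(\theta_J)^-\le3T_r(J)$ for each block. For $\theta\in J$, Lemma 5.4 and (9) give
$$|a_r(\theta)|\le9\big(2T_{r+1}(J)+3T_r(J)\big)\le63\,T_r(J)\le WS_r(\theta).$$
Hence $\lambda_r(\theta)\le W$. Inequality (10) also gives $\sum_\theta\pi_r(\theta)\lambda_r(\theta)\le A_r+D_r+8\varepsilon^2$. Together with (12), this yields $Z_{r+1}/Z_r\le1+(D_r+8\varepsilon^2)/W$.

Since $R=O(\Lambda^2/\varepsilon)$, we have $8\varepsilon^2R\le1$. Using (11) and $Z_1=m$,
$$\ln Z_{R+1}\le\ln m+\frac{n\Lambda+1-R_2}{W}.$$
On the other hand, $\ln(1+s)\ge s/2$ on $[0,1]$, and the factors $1+\Delta_r(\theta)$ telescope. So for every $\theta$,
$$\ln Z_{R+1}\ge\ln\omega_{R+1}(\theta)\ge\frac1{2W}\sum_{r\text{ good}}\lambda_r(\theta)-\ln\frac2\varepsilon.$$
Combining the two bounds,
$$R_2+\frac12\sum_{r\text{ good}}\lambda_r(\theta)\le W\ln\frac{2m}\varepsilon+n\Lambda+1\le\frac H2.$$
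Both claims follow. ∎

### 5.5 Proof of Proposition 5.2

Let $r_0<\dots<r_{L-1}$ be the good rounds. By Lemma 5.5, $L\ge R-H\ge2H\ln(1/\varepsilon)$. Put $q=1-1/(2H)$. Then $q^L\le\varepsilon$ and $\sum_{i<L}q^i\ge H$.

Let $X$ equal $X_{r_i}$, where $i$ is drawn independently with probability proportional to $q^i$. Let $\bar p\in\mathcal K$ be the corresponding average of the $p_{r_i}$. Then
$$\mathbf E[X\mid x,N]=(1-b)N+b\bar p.\tag{13}$$

We first show that $X$ is nearly underconfident. Fix $\theta$. Let $j$ maximize $q^jS_{r_j}(\theta)$, and call the maximum $M$. Lemma 5.5 gives
$$\sum_iq^ia_{r_i}(\theta)^-\le M\sum_i\lambda_{r_i}(\theta)\le HM.$$
The slack never decreases, so
$$\frac12\sum_iq^iS_{r_i}(\theta)\ge H\,S_{r_j}(\theta)\,(q^j-q^L)\ge HM-2H\varepsilon.$$
By Part 3 of Lemma 5.3,
$$\mathbf E[(y-X)\mathbf 1\{X>\theta\}]\ge-3\varepsilon\quad\text{for all }\theta\in\Theta,\qquad |\mathbf E[y-X]|\le3\eta.$$

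Let $P$ be the point of $G$ nearest to $X$, with ties rounded down. Then $P>\theta$ exactly when $X>\theta$. Use one more round to obtain the diagram $\hat y$ of $P$.

A nondecreasing $g:G\to[-1,1]$ equals $g(0)$ plus a nonnegative combination of threshold indicators with total weight at most $2$. So $\mathbf E[g(P)(y-X)]\ge-6\varepsilon-3\eta$, and therefore
$$\mathbf E[g(P)(\hat y-P)]\ge-6\varepsilon-5\eta.$$
Take $P'$ from Lemma 4.1, and let $N'$ be the point of $G$ nearest to $\mathbf E[\hat y\mid P']$.

Since $P'$ is a randomized function of $P$, (2) gives $\mathbf E|\mathbf E[y-\hat y\mid P']|\le\eta$. Hence $\mathsf{ECE}(N')\le2\eta$. Finally,
$$\mathbf E|N'-P'|\le6\varepsilon+7\eta,\qquad \mathbf E[P'-P\mid x]=0,\qquad |P-X|\le\eta.$$
Thus $|\mathbf E[c(x)(N'-X)]|\le7\varepsilon$ whenever $|c|\le1$. Together with (13), this proves the proposition, using $R+1$ diagrams. ∎

## 6 Algorithms for Calibrated Multiaccuracy

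**Lemma 6.1.** *For every integer $1\le k\le m$, every $G$-valued predictor has an $(O(k\Lambda^2),k^{-2})$-cover. A constant $G$-valued predictor has an $(O(\Lambda^2),0)$-cover.*

*Proof.* Given a nonempty $G_0\subseteq G$, let $\delta(\theta)=\operatorname{dist}(\theta,G_0)\in[\eta/2,1]$. Group the thresholds by three attributes: their nearest point of $G_0$, the side of that point on which they lie, and the integer $\lfloor\log_{1+1/\Lambda}\delta(\theta)\rfloor$. This makes $O(|G_0|\Lambda^2)$ blocks. Choose any representatives, and put $\delta_J=\delta(\theta_J)$. Then $\operatorname{diam}J\le\delta_J/\Lambda$, and the open interval of radius $\delta_J$ around $\theta_J$ contains no point of $G_0$.

If $N$ is constant, let $G_0$ consist of its value. These intervals then have mass zero.

In general, let $G_0$ consist of the grid points nearest to $0,1/k,\dots,1$, together with the quantiles $\min\{\nu\in G:\Pr[N\le\nu]\ge i/k\}$ for $i=1,\dots,k$. Then $\delta_J\le1/k$, and each of the intervals has mass at most $1/k$. ∎

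### 6.1 One diagram per round

**Theorem 6.2.** *There is an $(R,Q,\tau)$-learner that outputs a predictor in $\mathrm{calMA}(\alpha)$ for every $\mathcal D$ and $\mathcal C$, with*
$$R=O\big(\alpha^{-1/3}\log^7(1/\alpha)\big),\qquad Q,\ 1/\tau=\mathrm{poly}(1/\alpha).$$
*Each round asks for a single reliability diagram.*

*Proof.* Choose $\varepsilon=\Theta(\alpha/\log(1/\alpha))$ with $16\Lambda\varepsilon\le\alpha/4$, and let $\tau=\eta/(m+1)^2$. Put
$$\mathcal K=\big\{p:\ |\mathbf E[c(x)p]-\mu_c|\le\alpha/8\ \text{ for all }c\in\mathcal C\big\}.$$
This set contains $p^*$, and its members have multiaccuracy error at most $\alpha/4$.

Start from a constant $N\in G$ within $2\eta$ of $\mathbf E y$. Apply Proposition 5.2 repeatedly, using Lemma 6.1 with $k=\lceil\varepsilon^{-1/3}\rceil$. Then $n=O(\varepsilon^{-1/3}\Lambda^2)$ and $\rho=O(\varepsilon^{-1/3}\Lambda)$. Both are at most $1/\varepsilon$, and a phase takes $O(\varepsilon^{-1/3}\Lambda^4)$ rounds.

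Every phase preserves $\mathsf{ECE}\le2\eta$ and satisfies
$$\mathsf{MAE}(N')\le(1-b)\,\mathsf{MAE}(N)+b\alpha/4+8\varepsilon.\tag{14}$$
After $\lceil2\Lambda\ln(4/\alpha)\rceil$ phases, the multiaccuracy error is at most $\alpha/4+\alpha/4+16\Lambda\varepsilon\le\alpha$. The total number of rounds is $O(\varepsilon^{-1/3}\Lambda^6)$. ∎

### 6.2 Querying every hypothesis

**Theorem 6.3.** *There is an $(R,Q,\tau)$-learner that outputs a predictor in $\mathrm{calMA}(\alpha)$ for every $\mathcal D$ and $\mathcal C$, with*
$$R=O(\log^6(1/\alpha)),\qquad Q=|\mathcal C|\cdot\mathrm{poly}(1/\alpha),\qquad 1/\tau=\mathrm{poly}(1/\alpha).$$

*Proof.* Use the same $\varepsilon$ and the same initial predictor. We maintain $\mathsf{ECE}(N)\le4\eta$.

Call $\nu\in G$ frequent if $\Pr[N=\nu]\ge\eta^2$. The other values have total mass at most $2\eta$. For frequent $\nu$, let $\mathcal D_\nu$ be the law of $(x,y)$ given $N=\nu$. Its marginal is known, and its Bayes predictor is $p^*$. A query $q$ to $\mathcal D_\nu$ is simulated by the query $q(x)\Pr[N=\nu\mid x]$ to $\mathcal D$, with tolerance smaller by a factor $\eta^2$.

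A phase begins with one round that estimates $\mathbf E_{\mathcal D_\nu}[c(x)y]$ to within $\eta$, for all $c$ and all frequent $\nu$. The estimates define a set $\mathcal K_\nu$ as in the previous proof. Taking $c=1$, they also give $\tilde\nu\in G$ within $2\eta$ of $\mathbf E_{\mathcal D_\nu}y$.

Apply Proposition 5.2 under each $\mathcal D_\nu$, in parallel, to the constant predictor $\tilde\nu$ and the set $\mathcal K_\nu$. By Lemma 6.1 we have $n=O(\Lambda^2)$ and $\rho=1$, so this takes $O(\Lambda^4)$ rounds.

Let $N'$ be the output for $\nu$ when $N=\nu$ is frequent, and let $N'=N$ otherwise. Then
$$\mathsf{ECE}(N')\le\mathbf E\big|\mathbf E[y-N'\mid N,N']\big|\le2\eta+2\eta.$$
Replacing each frequent $\nu$ by $\tilde\nu$ moves $N$ by at most $6\eta$ in expectation. The infrequent values add at most $2\eta$ to the multiaccuracy bound. Since $7\varepsilon+8\eta\le8\varepsilon$, inequality (14) holds again. So $O(\Lambda^2)$ phases suffice. ∎

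Both algorithms output randomized predictors. Appendix A.1 makes them deterministic with one more round.

## 7 Omniprediction Requires Many Rounds

**Theorem 7.1.** *For every sufficiently small $\alpha$ there are a domain with the uniform marginal, a class $\mathcal C$ of size $2^{O(\alpha^{-1/3})}$, and a family of label distributions with the following properties.*

1. *Each has $p^*=\sigma\circ h$ for some $h\in\mathcal C$ and some $O(\alpha^{-1/3})$-Lipschitz transfer function $\sigma$.*
2. *All have exactly the same correlations with $\mathcal C$.*
3. *Let $Q\ge1\ge\tau$. If a randomized $(R,Q,\tau)$-learner outputs an $\alpha$-omnipredictor with probability at least $1/2$ on each of them, then*
$$R+1=\Omega\left(\frac{\alpha^{-1/3}}{\log(Q/(\alpha\tau))}\right).$$

By (1), the same lower bound holds for loss OI and for calibrated multiaccuracy.

### 7.1 The construction

The notation of this section is independent of Sections 4–6. Let $d$ be the largest integer such that $M=2d+1$ satisfies $128M^3\alpha<1$. A point is a uniformly random pair $(j,s)$, with a *location* $j\in\{0,\dots,2d\}$ and signs $s=(s_0,\dots,s_d)\in\{\pm1\}^{d+1}$. Put
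$$\theta_j=\frac{j+1/2}{M},\qquad A=\frac1{4M},\qquad \zeta=\frac1{2d}.$$
For $v\in\{0,1\}^r$, let $\chi_v(s)=s_0\prod_{i=1}^rs_i^{v_i}$. These functions have mean zero. Those indexed by strings of the same length are orthonormal.

Fix $u\in\{0,1\}^d$. Level $r\in\{1,\dots,d\}$ has two locations. We call $2r-1+u_r$ *active* and $2r-u_r$ *inactive*. Let $u_{\le r}$ be the prefix of length $r$, and let $u'_{\le r}$ be that prefix with its last bit flipped. Define $p_u$ and $h_u$ as follows.

| Location $j$ | $p_u(j,s)$ | $h_u(j,s)$ |
|---|---|---|
| active, level $r$ | $\theta_j+A\chi_{u_{\le r}}$ | $\theta_j+A\zeta\,\chi_{u_{\le r}}$ |
| inactive, level $r$ | $\theta_j$ | $\theta_j+A(1-(r-1)\zeta)\,\chi_{u'_{\le r}}$ |
| $0$ | $\theta_0+A\chi_u$ | $\theta_0+\frac A2\chi_u$ |

Let $\mathcal C=\{\pm1\}\cup\{\pm h_u:u\in\{0,1\}^d\}$. The label distributions are those with $p^*=p_u$ for some $u$.

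Define $\sigma_u(t)=t$ outside $(0,1)$. Inside, interpolate linearly through the following points:

- $(\theta_j\pm A\zeta,\ \theta_j\pm A)$ for active $j$;
- $(\theta_j\pm A,\ \theta_j)$ for inactive $j$;
- $(\theta_0\pm A/2,\ \theta_0\pm A)$.

The $\theta_j$ are $4A$ apart, so $\sigma_u$ is nondecreasing and $2d$-Lipschitz. The table shows that $p_u=\sigma_u\circ h_u$. This proves Part 1. The next lemma, together with $\mathbf E\,p_u=1/2$, proves Part 2.

**Lemma 7.2.** *For all $u,v\in\{0,1\}^d$, we have $\mathbf E[h_up_v]=\frac1M\big(\sum_j\theta_j^2+A^2\big)$.*

*Proof.* The constant terms contribute $\frac1M\sum_j\theta_j^2$. We measure the remaining terms in units of $A^2/M$.

If $u=v$, the active locations contribute $d\zeta=1/2$, and location $0$ contributes $1/2$.

Otherwise, let $r$ be the first index at which $u$ and $v$ differ. The earlier levels contribute $(r-1)\zeta$. At level $r$, the location active for $v$ is inactive for $u$, and $v_{\le r}=u'_{\le r}$. So level $r$ contributes $1-(r-1)\zeta$. At later levels and at location $0$, the strings indexing the two characters differ in position $r$, so the contribution is zero.

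The total is $1$ in both cases. ∎

### 7.2 An omnipredictor must find the last parity

Let $f(v)$ be $(v-\theta_0)/A$ clipped to $[-1,1]$. For a predictor $P$, put $F_P(s)=\mathbf E[f(P)\mid x=(0,s)]$. This definition does not involve $u$.

**Lemma 7.3.** *If $P$ is an $\alpha$-omnipredictor when $p^*=p_u$, then $\mathbf E_s[F_P\chi_u]>1/4$.*

*Proof.* Use the loss $\ell_{\sigma_u}$ and the hypothesis $h_u$. Since $p_u=\sigma_u\circ h_u$, the expected excess loss of an action $t$ at a point $x$ is
$$\int_{h_u(x)}^t\big(\sigma_u(t')-\sigma_u(h_u(x))\big)\,dt'\ \ge\ 0.$$

At location $0$, the value $h_u(x)$ lies in $I=[\theta_0-A/2,\theta_0+A/2]$, on which $\sigma_u$ has slope $2$. Projecting $t$ onto $I$ can only decrease the integral. The projection of $k_{\sigma_u}(P)$ is $\theta_0+\frac A2f(P)$. So the excess loss at location $0$ is at least
$$\frac{A^2}4\big(f(P)-\chi_u\big)^2\ge\frac{A^2}4\big(1-2f(P)\chi_u\big).$$
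If $\mathbf E_s[F_P\chi_u]\le1/4$, the overall excess loss is at least $A^2/(8M)=1/(128M^3)>\alpha$. ∎

### 7.3 Proof of Theorem 7.1, Part 3

Let $L=\lceil\log_2(64QM^2/\tau^2)\rceil$, and suppose that $(R+1)L\le d$. Fix the learner's coins, and draw $u$ uniformly. Give the learner the exact correlations, which do not depend on $u$.

Let $p_u^{(i)}$ be obtained from $p_u$ by deleting the character terms at location $0$ and at all levels $r>i$. Consider the run in which round $t$ is answered exactly according to $p_u^{(tL)}$. The queries of round $t$ depend only on $u_{\le(t-1)L}$. The output $P$ depends only on $u_{\le RL}$.

We claim that these answers are usually valid. Fix a query $q$ of round $t$, and a location $j$ of level $r>tL$. Location $0$ is treated as having level $d$. By Parseval's inequality, at most $\tau^{-2}$ strings $v\in\{0,1\}^r$ satisfy $|\mathbf E_s[q(j,s)\chi_v(s)]|>\tau$. Given $u_{\le(t-1)L}$, each of these strings equals $u_{\le r}$ with probability at most $2^{-L}$.

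By a union bound, with probability at least $1-RQM\tau^{-2}2^{-L}\ge63/64$, every deleted character has correlation at most $\tau$ with every query of the relevant round. In that case each answer has error at most $(d+1)A\tau/M\le\tau$. An oracle that gives these answers whenever they are valid, and exact answers otherwise, then reproduces the run.

By Parseval's inequality again, at most $16$ strings $v\in\{0,1\}^d$ satisfy $\mathbf E_s[F_P\chi_v]>1/4$. Given $u_{\le RL}$, the probability that $u$ is one of them is at most $16\cdot2^{-L}\le1/4$.

By Lemma 7.3, the learner succeeds with probability at most $1/64+1/4<1/2$. This remains true after averaging over its coins, which is a contradiction. Hence $R+1>d/L$. Since $d=\Theta(\alpha^{-1/3})$, the theorem follows. ∎

## A Additional Proofs

### A.1 Deterministic predictors

We use the split into heavy and light points described in [NR26]. It is wasteful in samples, but it costs only one round.

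**Proposition A.1.** *In Theorems 6.2 and 6.3, the output can be made deterministic, with success probability $0.99$. This adds one round, and multiplies $Q$ and $1/\tau$ by $\mathrm{poly}(\log|\mathcal C|,1/\alpha)$.*

*Proof.* It suffices to achieve error $O(\alpha)$, and we may assume that $1/\alpha$ is an integer. Let $\xi=c_0\alpha^2/(\ln|\mathcal C|+1/\alpha)$ for a small absolute constant $c_0$. Call a point heavy if its mass is at least $\xi$.

Use one round to estimate $p^*$ at each of the at most $1/\xi$ heavy points, and predict these estimates there. Subtracting their contributions from the $\mu_c$ gives the correlations on the light points.

If the light points have total mass at most $\alpha$, predict $0$ on them. Otherwise, run the algorithm on the distribution conditioned on being light. Reducing the tolerance by a factor of order $\alpha\xi$ supplies the required precision. Round the resulting predictions to multiples of $\alpha$, which increases both errors by at most $\alpha$.

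Now draw one prediction $v_x$ for each light point $x$, independently, and fix it. The two errors on the light points are maxima of absolute values of sums of the forms
$$\sum_x\Pr[x]\,c(x)\,(p^*(x)-v_x)\qquad\text{and}\qquad\sum_x\Pr[x]\,s(v_x)\,(p^*(x)-v_x).$$
Here $c\in\mathcal C$, and $s$ is one of $2^{1+1/\alpha}$ sign patterns. Over the light points, $\sum_x\Pr[x]^2\le\xi$. By Hoeffding's inequality, each sum deviates from its mean by more than $\alpha$ with probability at most $2e^{-\alpha^2/(2\xi)}$. A union bound controls all the sums.

Both errors are subadditive over the heavy and light parts, which completes the proof. ∎

### A.2 Using a weak learner

Theorem 6.2 does not require enumerating $\mathcal C$. Suppose, as in [GHK+23], that we have a $(\rho_0,\sigma_0)$-weak learner with $\sigma_0\le\rho_0\le\alpha/4$. Given a residual, it either returns some $c\in\mathcal C$ with correlation at least $\sigma_0$, or certifies that no correlation reaches $\rho_0$.

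Keep a list $\mathcal C_0$ of the hypotheses returned so far, with estimates $\mu_c$ accurate to $\sigma_0/4$. Define $\mathcal K$ by $|\mathbf E[c(x)p]-\mu_c|\le\sigma_0/4$ for $c\in\mathcal C_0$. In step 1 of a round, compute the minimizer $p$ and call the weak learner on $p^*(x)-\mathbf E[p\mid x]$. If it returns a hypothesis, add it to $\mathcal C_0$ and minimize again.

Consecutive minimizers are at least $\sigma_0/2$ apart in $L^2$, because the new constraint reduces the residual correlation from at least $\sigma_0$ to at most $\sigma_0/2$. After division by $\|w_r\|_1$, the objective is $\eta$-strongly convex in $L^2$ and takes values in $[-2,2]$. Each addition therefore raises its minimum by at least $\eta\sigma_0^2/8$. So a round makes $O(1/(\eta\sigma_0^2))$ calls.

When the calls stop, $p_r$ minimizes the objective over a convex set that contains $p^*$ and enforces (4). This is all that Lemmas 5.3–5.5 use. Each $p_r$ has multiaccuracy error at most $\alpha/4$, and hence so does their average $\bar p$. Thus (14) holds, and the number of reliability diagrams is unchanged.
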